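\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\<{\langle}
\def\>{\rangle}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\eps{\varepsilon}
\def\de{{\rm d}}
\def\op{{\rm op}}
\def\sT{{\sf T}}
\def\Ball{{\sf B}}
\def\hR{\widehat{R}}
\def\bt{{\bm\theta}}
\def\bx{{\bm x}}
\def\bz{{\bm z}}
\def\bv{{\bm v}}
\def\ba{{\bm a}}
\def\bb{{\bm b}}
\def\bo{{\bm o}}
\def\bbeta{{\bm\beta}}
\def\bdel{{\bm\delta}}
\def\bvt{{\bm\vartheta}}
\def\bzero{{\bm 0}}
\def\one{{\bm 1}}
\def\cA{{\mathcal A}}
\def\cE{{\mathcal E}}
\def\cF{{\mathcal F}}
\def\cG{{\mathcal G}}
\def\cI{{\mathcal I}}
\def\cK{{\mathcal K}}
\def\cU{{\mathcal U}}
\def\cW{{\mathcal W}}
\def\cX{{\mathcal X}}
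\def\bn{\overline{n}}
\def\dist{{\rm dist}}
\newcommand{\step}[2]{\medskip\noindent{\bf Step #1.} \emph{#2}}

\title{A Sharp Threshold for the Landscape of Empirical Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bounded losses, such as the non-linear square loss in classification and Tukey's loss in regression, lead to non-convex empirical risks. These risks have a single local minimum when the sample size $n$ is large enough. Mei, Bai and Montanari asked whether this property sets in at a sharp threshold. Their simulations suggested a threshold of order $d\log d$ in dimension $d$.

We answer this question for Gaussian features and a constraint ball whose radius $r$ exceeds a constant. There is a sample size $n_*$ above which the empirical risk has exactly one stationary point, and below which it has exponentially many local minima. Both statements hold with high probability, and the transition window has relative width $O(1/\sqrt{d\log r})$. For fixed $r$ the threshold is linear in $d$. As $d$ and $r$ grow it is asymptotic to $c\,d\,r\log r$, where $c$ is given by a one-dimensional variational formula. The transition is caused by minima on the boundary of the ball, so it cannot be detected from the stability of the minimizer near the true parameter. Uniqueness of the local minimum is not monotone in the sample. We reduce it to the sign of a scalar statistic, and prove that this statistic concentrates and that its mean increases with each new observation.
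\end{abstract}

\section{Introduction}

A common way to protect an estimator from outliers is to bound the loss that one observation can incur. Given pairs $(y_1,\bx_1),\dots,(y_n,\bx_n)$ with $\bx_i\in\R^d$, one solves
\begin{equation}\label{eq:ERM}
\begin{aligned}
\mbox{minimize}\quad & \hR_n(\bt)\equiv\frac1n\sum_{i=1}^n {\mathcal L}\big(y_i,\<\bt,\bx_i\>\big)\,,\\
\mbox{subject to}\quad & \|\bt\|_2\le r\,.
\end{aligned}
\end{equation}
In binary classification one takes ${\mathcal L}(y,u)=(y-\sigma(u))^2$ for a sigmoid $\sigma$. In robust regression one takes ${\mathcal L}(y,u)=\rho(y-u)$ for a bounded function $\rho$. Such losses are not convex. Whether every descent method finds the estimator depends on whether problem \eqref{eq:ERM} has more than one local minimum.

Mei, Bai and Montanari \cite{MBM18} proved that, in both models, the local minimum is unique with high probability for $n\ge C(r)\,d\log d$. They also tested uniqueness numerically, by restarting gradient descent in the classification model with Gaussian features and logistic activation. The success rate jumped from zero to one at a sample size that appeared to scale as $d\log d$, and unsuccessful runs often ended on the boundary of the ball. They left open whether a sharp threshold exists \cite[Section 5.1 of the arXiv version]{MBM18}.

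There are two obstacles. First, a new observation can create a local minimum as well as destroy one, so threshold theorems for monotone properties do not apply. Second, the Kac--Rice formula controls the \emph{expected} number of local minima. It can show that they are absent, but a large expectation does not show that they are present.

We overcome both obstacles when $r$ is larger than a constant. Our results are as follows.
\begin{description}
\item[A sharp threshold exists.] There is a sample size $n_*=n_*(d,r)$ with the following property. Fix $r$ and $\delta>0$, and let $d\to\infty$. With high probability, problem \eqref{eq:ERM} has exactly one stationary point if $n\ge(1+\delta)n_*$, and at least $e^{c\delta d}$ local minima if $Cd\le n\le(1-\delta)n_*$. The constants $c,C$ do not depend on $r$. The transition takes place within $O(\sqrt{rn_*})$ samples. See Theorem \ref{thm:sharp}.

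\item[Location of the threshold.] As $d,r\to\infty$, at any relative rate,
\begin{equation}\label{eq:intro}
n_*=(1+o(1))\,\frac{\sqrt{2\pi}}{I}\; d\,r\log r\,,
\end{equation}
where $I$ is an explicit functional of the loss. For the logistic activation, $\sqrt{2\pi}/I\approx1.07$. Thus the threshold contains a logarithm of the radius, and none of the dimension. See Theorem \ref{thm:location}.

\item[Mechanism.] Nothing happens to the minimizer near the true parameter at $n_*$. That minimizer is already isolated and non-degenerate for $n\ge Cd$. The last local minima to disappear lie on the boundary of the ball. Each is produced by an atypical arrangement of the $O(n/r)$ observations on which the loss is not saturated.

\item[Applications.] The results hold for a general class of single-index losses. In Section \ref{sec:app} we apply them to the classification model in which the question was posed, and to robust regression with bounded noise.
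\end{description}

Our lower bound on $r$ is not explicit, so we do not know whether it covers the value $r=9$ used in the simulations of \cite{MBM18}. We also do not prove that $n_*/d$ converges as $d\to\infty$ with $r$ fixed.

\subsection{Notations}

Vectors are in boldface, $\|\cdot\|$ is the Euclidean norm, and $\Ball(\ba,L)$ is the closed ball with center $\ba$ and radius $L$. The standard Gaussian densities on $\R$ and $\R^d$ are $\phi$ and $\phi_d$. The variable $W$ is standard Gaussian, except under $\E_\kappa$, where it has law $\kappa$.

Each observation $\bz_i=(\bx_i,\eps_i)$ will carry a random mark $\eps_i$. For a function $k(u;\eps)$ we omit the mark, so that $k(\<\bt,\bx_i\>)$ means $k(\<\bt,\bx_i\>;\eps_i)$. Primes denote derivatives in $u$. We set
\[
\int k\equiv\E_\eps\int_\R k(u;\eps)\,\de u\,,\qquad \omega(u)\equiv\frac1{1+u^2}\,.
\]
The class $\cF$ consists of the measurable functions $k$ that are Lipschitz in $u$ and satisfy $|k|\le C_k\,\omega$ and $|k'|\le C_k\,\omega^{3/2}$ (the latter for almost every $u$), with $C_k$ independent of $\eps$. Note that $\omega\in\cF$. Constants $C,c>0$ may change from line to line. They depend on the model, but never on $n,d,r$.

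\section{Related literature}

\noindent\emph{Uniform convergence.} The method of \cite{MBM18} transfers properties of the population risk to the empirical risk through uniform bounds on gradients and Hessians; see also \cite{FSS18}. It gives sufficient conditions on $n$. We use this method on a ball of constant radius, where a truncation argument removes the factor $\log d$.

\vspace{0.25cm}
\noindent\emph{Counting critical points.} Kac--Rice formulas for empirical risks were derived in \cite{MBB20,AMS25} and explored numerically in \cite{MBB26}. The closest work to ours is by Montanari and Saeed \cite{MS26}. They prove that, for $n/d$ above a constant, all sufficiently regular local minimizers in a given ball have the same asymptotic empirical distributions. For Tukey's loss on a ball of large radius $r$, the condition in \cite[Theorem 3]{MS26} requires $n/d$ of order $r^6\log r$. They also give a heuristic prediction for the location of a transition. These papers do not prove that several local minima exist with high probability below a threshold. More is known for Gaussian random fields \cite{Fyo04,Sub17,BCNS22}.

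\vspace{0.25cm}
\noindent\emph{Stability of the global minimizer.} Under a stability (`replicon') condition, the global minimizer is characterized in \cite{VDGK25}. Algorithms in the non-trivial phase are studied in \cite{MZ26}. For a minimizer in the interior of the ball, the stability condition does not involve $r$. By \eqref{eq:intro}, it therefore cannot locate the threshold for uniqueness on large balls. This is compatible with it governing near-global minima, or gradient descent started near the origin.

\vspace{0.25cm}
\noindent\emph{Distant local minima.} A single sigmoid neuron can have exponentially many local minima on worst-case data \cite{AHW96}. For random data in one dimension, Reeds \cite{Ree85} showed that the Cauchy likelihood has an asymptotically Poisson number of false local maxima, produced by extreme observations.

\vspace{0.25cm}
\noindent\emph{Sharp thresholds and proof techniques.} Threshold sequences without a proof of convergence are familiar from random satisfiability \cite{Fri99} and perceptron models \cite{Xu21,NS23}, where the property in question is monotone. The balance of entropy and large deviations behind \eqref{eq:intro} is that of the random energy model \cite{Der81}. We also use the Gibbs conditioning principle \cite{Csi84}, and Frieze's device of combining a weak second moment bound with concentration \cite{Fri90}. Following a minimizer when one sample is added or deleted is the leave-one-out, or cavity, method; see \cite{EBBLY13} for convex robust regression.

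\section{Threshold results}\label{sec:main}

\subsection{Assumptions and main theorems}

Let $\bz_i=(\bx_i,\eps_i)$ be i.i.d., with $\bx_i$ independent of $\eps_i$. We study
\begin{equation}\label{eq:general}
\hR_n(\bt)=\frac1n\sum_{i=1}^n\ell(\<\bt,\bx_i\>;\eps_i)\,,\qquad \bt\in\Theta\equiv\Ball(\bo,r)\,,\qquad\|\bo\|\le B\,.
\end{equation}
The constant $B\ge1$, the loss $\ell$ and the law of $\eps$ do not depend on $n,d,r$. A point $\bt\in\Theta$ is \emph{stationary} if $\<\nabla\hR_n(\bt),\bt'-\bt\>\ge0$ for all $\bt'\in\Theta$. We write $N_n$ for the number of local minimizers of $\hR_n$ on $\Theta$.

The first assumption allows a Gaussian vector multiplied by a label.
\begin{assumption}[Features]\label{ass:features}
The vector $\bx$ has density $q(\<\bbeta,\bx\>)\phi_d(\bx)$, where $\|\bbeta\|\le B$, the function $q:\R\to[0,2]$ is $B$-Lipschitz, and $q(t)+q(-t)=2$.
\end{assumption}

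Define the \emph{radial score} $\xi$ and, for a bounded weight $\pi(u;\eps)$, the function $\Psi_\pi$ by
\begin{equation}\label{eq:Psi}
\xi(u)\equiv u\,\ell'(u)\,,\qquad
\Psi_\pi(s,t)\equiv\int\pi(u)\,\E_W\big[\ell((1+s)u+tW)-\ell(u)\big]\,,
\end{equation}
for $|s|\le1/2$ and $0\le t\le1$.

\begin{assumption}[Saturating loss]\label{ass:loss}
\begin{enumerate}
\item[$(a)$] The loss is twice differentiable, $\ell''$ is Lipschitz, and $|\ell^{(j)}(u)|\le B(1+|u|)^{-2-j}$ for $j=1,2,3$ and almost every $u$.
\item[$(b)$] We have $\int\xi>0$, and the set of $(u,\eps)$ with $\xi(u)<0\le\xi(-u)$ has positive measure.
\item[$(c)$] There is a non-negative $\pi\in\cF$ such that $\Psi_\pi(s,t)>0$ whenever $\max(2|s|,t)=1$.
\end{enumerate}
\end{assumption}
Condition $(b)$ says that a distant parameter is pulled toward the origin on average, while some observations push it outward. Condition $(c)$ says that some arrangement of the unsaturated observations traps a distant parameter. It is used only for sample sizes far below the threshold.

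\begin{assumption}[Population risk]\label{ass:pop}
Let $R=\E\hR_n$. There are a point $\bt_*$ with $\|\bt_*\|\le B$, and numbers $T(L)>0$ independent of $d$, such that $\<\nabla R(\bt),\bt-\bt_*\>\ge T(L)\|\bt-\bt_*\|^2$ for all $L>0$ and $\bt\in\Ball(\bt_*,L)$.
\end{assumption}

By Assumption \ref{ass:loss}.$(b)$, the function $\lambda'\mapsto\int(1-e^{-\lambda'\xi})$ is strictly concave, has positive slope at zero, and tends to $-\infty$ as $\lambda'\to\infty$. We denote its maximizer by $\lambda>0$, and define
\begin{equation}\label{eq:I}
I\equiv\max_{\lambda'>0}\int\big(1-e^{-\lambda'\xi}\big)\,,\qquad
\bn=\bn(d,r)\equiv\frac{\sqrt{2\pi}}{I}\,d\,r\log r\,.
\end{equation}
Our first theorem locates the transition to leading order in $r$.

\begin{theorem}\label{thm:location}
Under Assumptions \ref{ass:features}, \ref{ass:loss} and \ref{ass:pop}, for every $\delta\in(0,1)$ there is a constant $C_\delta$ such that, for $d,r\ge C_\delta$, the following hold with probability at least $1-e^{-d}$.
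\begin{enumerate}
\item[$(a)$] If $n\ge(1+\delta)\bn$, then $\hR_n$ has exactly one stationary point in $\Theta$.
\item[$(b)$] If $C_\delta\, d\le n\le(1-\delta)\bn$, then $N_n\ge e^d$. If also $n\ge\delta\bn$, then $N_n\ge r^{(1-n/\bn-\delta)d}$.
\end{enumerate}
\end{theorem}

For fixed $r$, Theorem \ref{thm:location} leaves undecided a range of sample sizes of length proportional to $d$. Our main result shows that the transition within that range is sharp.

\begin{theorem}\label{thm:sharp}
Under Assumptions \ref{ass:features}, \ref{ass:loss} and \ref{ass:pop}, there is a constant $C$ with the following property. For all $d,r\ge C$ there is an integer $n_*\in[\bn/2,2\bn]$ such that, for each $n\ne n_*$, the following hold with probability at least
\begin{equation}\label{eq:prob}
1-\frac{C\,r\,n_*}{(n-n_*)^2}-e^{-d}\,.
\end{equation}
\begin{enumerate}
\item[$(a)$] If $n>n_*$, then $\hR_n$ has exactly one stationary point in $\Theta$, which is the global minimizer.
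\item[$(b)$] If $Cd\le n<n_*$, then $N_n\ge\exp\{(1-n/n_*)\,d/C\}$. In particular $N_n\ge2$.
\end{enumerate}
Moreover, $n_*/\bn\to1$ as $\min(d,r)\to\infty$.
\end{theorem}

The integer $n_*$ is deterministic, and may depend on $\bbeta$ and $\bo$. For $n$ close to $n_*$, the minimizers constructed in part $(b)$ are strict and lie on $\partial\Theta$.

\begin{remark}
With a small enough step size, all limit points of projected gradient descent are stationary. Hence $n_*$ is also the threshold for convergence to the same point from \emph{every} initialization. It is not the threshold for convergence from a good initialization. The proof of Lemma \ref{lem:center} shows that gradient flow started at bounded distance from $\bt_*$ finds the minimizer near $\bt_*$ for $n\ge Cd$, however large $r$ is.
\end{remark}

\subsection{Proof strategy}

It is convenient to work with the unnormalized risk and its radial derivative,
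\begin{equation}
F(\bt)\equiv n\hR_n(\bt)\,,\qquad G(\bt)\equiv\<\bt,\nabla F(\bt)\>=\sum_{i=1}^n\xi(\<\bt,\bx_i\>)\,.
\end{equation}
Since $\bzero\in\Theta$, every stationary point has $G(\bt)\le0$. If $\|\bt\|\approx r$, the projections $\<\bt,\bx_i\>$ near zero resemble a Poisson process of intensity $m=n/(\sqrt{2\pi}\,r)$. Thus $G(\bt)\le0$ has probability about $e^{-Im}$. There are about $r^d$ nearly independent choices of $\bt$, and $r^de^{-Im}=1$ exactly when $n=\bn$.

A point with $G\le0$ need not be close to a local minimum. However, the most likely way to obtain $G\le0$ is to multiply the intensity by $e^{-\lambda\xi}$, and an integration by parts shows that this tilt always creates positive curvature along the sphere (Lemma \ref{lem:score}). This is why the first moment calculation gives the correct constant in Theorem \ref{thm:location}.

For Theorem \ref{thm:sharp}, let $D$ be the smallest value of $G$ over the critical points of $F$ restricted to $\partial\Theta$. For $n\approx\bn$ we show that the sign of $D$ decides uniqueness, that $D$ has variance $O(m)$, and that each new sample increases $\E D$ by at least $c/r$. The last statement is the main difficulty. The direct contribution of the new sample to $D$ has mean close to zero, and the increase comes from the occasions on which the new sample changes which critical point is best. We show that such changes must be frequent and costly. Otherwise, the projections at the best critical point could not have the tilted intensity $e^{-\lambda\xi}$.

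\section{Applications}\label{sec:app}

In this section $\bx_i\sim{\sf N}(\bzero,{\rm I}_{d\times d})$, and the true parameter satisfies $\|\bt_0\|\le B_0$ for a fixed constant $B_0$. The proofs are in Appendix \ref{app:app}.

\subsection{Binary linear classification}

Let $y_i\in\{0,1\}$ with $\P(y_i=1|\bx_i)=\sigma(\<\bt_0,\bx_i\>)$, and consider
\begin{equation}\label{eq:class}
\mbox{minimize}\quad\frac1n\sum_{i=1}^n\big(y_i-\sigma(\<\bt,\bx_i\>)\big)^2\qquad\mbox{subject to}\quad\|\bt\|\le r\,.
\end{equation}

\begin{assumption}[Binary linear classification]\label{ass:class}
The activation $\sigma:\R\to[0,1]$ is three times differentiable, with $\sigma'>0$, $\sigma(-u)=1-\sigma(u)$, and $|\sigma^{(j)}(u)|\le C(1+|u|)^{-2-j}$ for $j=1,2,3$.
\end{assumption}
Both the logistic and the probit activations satisfy this assumption.

\begin{theorem}\label{thm:class}
Under Assumption \ref{ass:class}, the conclusions of Theorems \ref{thm:location} and \ref{thm:sharp} hold for problem \eqref{eq:class}, with
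\[
I=\max_{\lambda>0}\int_\R\Big(1-e^{2\lambda u\,\sigma(-u)\sigma'(u)}\Big)\de u\,.
\]
In particular, there is $C=C(\sigma,B_0)$ such that, for every fixed $r\ge C$, there is a sequence $n_*(d)$ of order $d$ satisfying, for every $\delta>0$,
\[
\lim_{d\to\infty}\P\big(\mbox{problem \eqref{eq:class} has a unique local minimizer}\big)=
\begin{cases}1&\mbox{if } n\ge(1+\delta)n_*(d),\\ 0&\mbox{if } Cd\le n\le(1-\delta)n_*(d).\end{cases}
\]
\end{theorem}
For the logistic activation, numerical integration gives $I\approx2.34$. The leading order of the threshold does not depend on the signal strength $\|\bt_0\|$.

\subsection{Robust regression}

Let $y_i=\<\bt_0,\bx_i\>+\eps_i$ with i.i.d.\ noise independent of the features, and consider
\begin{equation}\label{eq:robust}
\mbox{minimize}\quad\frac1n\sum_{i=1}^n\rho\big(y_i-\<\bt,\bx_i\>\big)\qquad\mbox{subject to}\quad\|\bt\|\le r\,.
\end{equation}

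\begin{assumption}[Robust regression]\label{ass:robust}
\begin{enumerate}
\item[$(a)$] The function $\rho$ is even and satisfies Assumption \ref{ass:loss}.$(a)$. Its derivative $\psi=\rho'$ is non-negative on $[0,\infty)$, and $\psi'(0)>0$.
\item[$(b)$] The noise is bounded, symmetric and not identically zero. The function $g(z)=\E\psi(z+\eps)$ is non-negative on $[0,\infty)$, and $g'(0)>0$.
\end{enumerate}
\end{assumption}
Part $(a)$ holds for the Tukey, Welsch and Geman--McClure losses. Part $(b)$ holds, for instance, if the noise has a bounded symmetric density that is strictly decreasing on some interval $[0,b]$ and vanishes beyond it.

\begin{theorem}\label{thm:robust}
Under Assumption \ref{ass:robust}, the conclusions of Theorems \ref{thm:location} and \ref{thm:sharp} hold for problem \eqref{eq:robust}, with
\[
I=\max_{\lambda>0}\;\E_\eps\int_\R\Big(1-e^{-\lambda(t+\eps)\psi(t)}\Big)\de t\,.
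\]
\end{theorem}

\appendix

\section{Some useful tools}

\subsection{Properties of the radial score}

\begin{lemma}\label{lem:score}
Under Assumption \ref{ass:loss}, the following hold.
\begin{enumerate}
\item[$(a)$] $\int\xi e^{-\lambda\xi}=\int\xi'e^{-\lambda\xi}=0$ and $\int u\xi'e^{-\lambda\xi}=-I/\lambda$.
\item[$(b)$] $\int\ell''e^{-\lambda'\xi}>0$ for every $\lambda'>0$.
\item[$(c)$] The functions $Q_\pm(z)\equiv\int\xi(\pm(u+z))\,e^{-\lambda\xi(u)}$ are bounded, continuous and non-negative. The function $Q_+$ vanishes only at $0$. The function $Q_-$ has at most one zero, and $Q_-(0)>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
$(a)$ The first identity is the stationarity condition for $\lambda$. The other two follow from $\lambda\xi'e^{-\lambda\xi}=(1-e^{-\lambda\xi})'$, by integration and by integration by parts.

$(b)$ Let $\Phi(y)=\int_0^y\lambda'te^{-\lambda't}\de t$, which is positive for $y\neq0$. Since $\ell'=\xi/u$, two integrations by parts give
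\[
\int\ell''e^{-\lambda'\xi}=\lambda'\int\ell'\xi'e^{-\lambda'\xi}=\int\frac{(\Phi(\xi))'}{u}=\int\frac{\Phi(\xi)}{u^2}>0\,.
\]
There is no boundary term at $u=0$, because $\Phi(\xi(u))=O(u^2)$.

$(c)$ Boundedness and continuity follow from the integrability of $\xi$. Let $\tilde\xi(u)=\xi(\pm(u+z))$. By invariance of Lebesgue measure, convexity, and part $(a)$,
\[
0=\int\big(e^{-\lambda\tilde\xi}-e^{-\lambda\xi}\big)\ge-\lambda\int(\tilde\xi-\xi)e^{-\lambda\xi}=-\lambda Q_\pm(z)\,.
\]
Equality requires $\tilde\xi=\xi$ almost everywhere. A non-zero integrable function is not invariant under a non-zero translation, and hence not under two distinct reflections. Assumption \ref{ass:loss}.$(b)$ excludes invariance under $u\mapsto-u$.
\end{proof}

\subsection{Large deviations at a distant point}

In the rest of this appendix $a>0$ is fixed, $L$ is a length scale, $\tau=1/\log L$, and $m$ is a number with
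\begin{equation}\label{eq:regime}
m\ge a\,d\log L\,,\qquad \frac12\le\frac{n}{\sqrt{2\pi}\,L\,m}\le2\,.
\end{equation}
The notation $o(\cdot)$ refers to $\min(d,L)\to\infty$, uniformly in $n$. We set
\[
\cA=\{\bt:L/4\le\|\bt\|\le4L\}\,,\qquad m_\bt=\frac{n}{\sqrt{2\pi}\,\|\bt\|}\,,\qquad \Lambda(f)=\int(e^f-1)\,.
\]
Note that $\Lambda(-\lambda\xi)=-I$. Every subset of $\cA$ has a $\tau^3$-net of size at most $(12L/\tau^3)^d=e^{(1+o(1))d\log L}$. The unit sphere has a $\tau^3$-net of size $e^{o(m)}$, and $n,L=e^{o(m)}$.

Let $\cK$ be the set of laws on $\R$ with density $q_0\phi$, where $q_0\ge0$ and $q_0(w)+q_0(-w)=2$. For $\kappa\in\cK$ and $\varphi\ge0$,
\begin{equation}\label{eq:kappa}
\E_\kappa W^2=1\,,\qquad \E_\kappa\varphi(W)\ge\E\min\{\varphi(W),\varphi(-W)\}\,.
\end{equation}

\begin{lemma}\label{lem:chernoff}
Let $\bt\in\cA$, let $\bv$ be a unit vector, and write $u=\<\bt,\bx\>$, $w=\<\bv,\bx\>$.
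\begin{enumerate}
\item[$(a)$] $n\E[\omega(u)e^{w^2/4}]\le Cm$. For any $\bt'$, $n\E[\omega(u)\omega(\<\bt',\bx\>)]\le Cm/\dist(\bt',\R\bt)$.
\item[$(b)$] Suppose $\bv\perp\bt$. There is $\kappa\in\cK$, with $|q_0(w)-1|\le B|\<\bbeta,\bv\>w|$, such that
\[
n\E h(u,w)=m_\bt\int\E_\kappa h(u,W)+o(m)
\]
for every $h(u,w;\eps)$ satisfying
\begin{equation}\label{eq:h}
|h(u,w)|\le A\min\big\{1+w^2,\;\omega(u)(1+w^2)^2\big\}\,.
\end{equation}
\item[$(c)$] In the setting of $(b)$, let $f\in\cF$, $y\in\R$, $\eta\in(0,1)$, and $\nu(h)=\int e^{f(u)}\E_\kappa h(u,W)$. Then
\begin{align}
\P\Big(\sum_if(u_i)\ge ym\Big)&\le e^{m_\bt\Lambda(f)-ym+o(m)}\,,\label{eq:ch1}\\
\P\Big(\sum_if(u_i)\ge ym,\;\Big|\sum_ih(u_i,w_i)-m_\bt\nu(h)\Big|\ge\eta m\Big)&\le e^{m_\bt\Lambda(f)-ym-c\eta^2m+o(m)}\,,\label{eq:ch2}
\end{align}
where $c=c(A,f)>0$.
\end{enumerate}
For fixed $A$ and $f$, the error terms are uniform in $\bt,\bv,h$.
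\end{lemma}
\begin{proof}
$(a)$ The density of $\bx$ is at most $2\phi_d$, so we may take $\bx$ Gaussian. Then $u=\|\bt\|g_1$ and $w^2\le g_1^2+g_2^2$, with $g_1,g_2$ independent standard Gaussians. This gives the first bound. The second holds because the density of $(u,\<\bt',\bx\>)$ is at most $C/(\|\bt\|\,\dist(\bt',\R\bt))$.

$(b)$ The pair $(u,w)$ has density
\[
\frac{e^{-s^2/2}}{\sqrt{2\pi}\,\|\bt\|}\;\bar q(s,w)\,\phi(w)\,,\qquad s=\frac u{\|\bt\|}\,,\qquad \bar q(s,w)=\E\, q(b_1s+b_2w+b_3W)\,,
\]
where $b_1^2+b_2^2+b_3^2=\|\bbeta\|^2$ and $b_2=\<\bbeta,\bv\>$. Take $q_0=\bar q(0,\cdot)$, which has the stated properties by Assumption \ref{ass:features}. We have $|e^{-s^2/2}\bar q(s,w)-q_0(w)|\le C\min(1,|s|)$, and $\int\omega(u)\min(1,|u|/L)\,\de u=o(1)$.

$(c)$ For $|s|\le1/(8A)$, the bound \eqref{eq:h} gives $e^{f+sh}-1\le(e^f-1)+she^f+Cs^2\omega(u)e^{w^2/4}$. By parts $(a)$ and $(b)$,
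\[
\E\, e^{\sum_i[f(u_i)+sh(u_i,w_i)]}\le\exp\big\{m_\bt\Lambda(f)+s\,m_\bt\nu(h)+Cs^2m+o(m)\big\}\,.
\]
Apply Markov's inequality with $s=0$, and with $s=\pm c'\eta$ for a small constant $c'$.
\end{proof}

We also use Talagrand's inequality in the following form \cite[Theorems 1.1 and 1.2]{KR05}. Let $Z=\max_{g}\sum_{i\le n}g(\bz_i)$, where $g$ ranges over a finite set of centered functions with $|g|\le1$. With $V=2\E Z+n\max_g\E g^2$,
\begin{equation}\label{eq:talagrand}
\P(|Z-\E Z|\ge t)\le2\exp\{-t^2/(2V+3t)\}\,.
\end{equation}

\subsection{Uniform bounds via nets}

For a unit vector $\bv$ we have $\E e^{\<\bv,\bx\>^2/4}\le3$. Take a Chernoff bound, and a union bound over subsets and over a $(1/4)$-net of the sphere. For $1\le s\le n$ and $y>0$, this gives, with probability at least $1-e^{-y}$,
\begin{equation}\label{eq:subset}
\max_{|\cI|\le s}\Big\|\sum_{i\in\cI}\bx_i\bx_i^\sT\Big\|_\op\le C\big(d+s\log(en/s)+y\big)\,.
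\end{equation}

\begin{lemma}\label{lem:net}
Assume \eqref{eq:regime}. There is $C_0=C_0(a)$ with the following property. For any fixed $\zeta\in(0,1)$ and all large $d,L$, the following hold with probability at least $1-e^{-c(\zeta)m}$, simultaneously for all $\bt\in\cA$ and all unit vectors $\bv$.
\begin{enumerate}
\item[$(a)$] $\sum_i\omega(\<\bt,\bx_i\>)(1+\<\bv,\bx_i\>^2)\le C_0m$, and $\max_i\|\bx_i\|^2\le\zeta m$.
\item[$(b)$] If $k\in\cF$, $j\in\{0,1,2\}$, $\|\bt'-\bt\|\le\tau^2$, and $\bv'$ is a unit vector with $\|\bv'-\bv\|\le\tau^2$, then
\[
\sum_i\big|k(\<\bt,\bx_i\>)\<\bv,\bx_i\>^j-k(\<\bt',\bx_i\>)\<\bv',\bx_i\>^j\big|\le CC_k\,\zeta m\,.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
By convexity, $e^{\omega(u)(1+w^2)/8}-1\le\omega(u)e^{(1+w^2)/8}$. Lemma \ref{lem:chernoff}.$(a)$ then shows that, for fixed $\bt,\bv$, the sum in $(a)$ exceeds $C'm$ with probability at most $e^{-(C'/8-C)m}$. A $\tau^3$-net of $\cA$ and a $(1/4)$-net of the sphere give at most $e^{2m/a}$ pairs. So, with probability $1-e^{-m}$, the sum is at most $C_1m$ for all net points $\bt$ and all unit $\bv$, where $C_1=C_1(a)$.

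Put $C_0=2C_1+2$ and $s=\lceil C_0\tau^2m\rceil$. Then $d+s\log(en/s)\le d+C(\tau^2m+1)\log L=o(m)$. Hence the left side of \eqref{eq:subset} is at most $\zeta m$ with probability $1-e^{-c\zeta m}$. In particular $\max_i\|\bx_i\|^2\le\zeta m$.

Suppose that the first bound in $(a)$ holds at $\bt$, and let $\|\bt'-\bt\|\le\tau^2$. Write $u_i=\<\bt,\bx_i\>$ and $t_i=\<\bt'-\bt,\bx_i\>$. Since $\sum_i\omega(u_i)t_i^2\le C_0\tau^4m$, the set $\cI=\{i:\omega(u_i)t_i^2>\tau^2\}$ has at most $s$ elements. Therefore $\sum_{i\in\cI}(1+\<\bv,\bx_i\>^2)\le2\zeta m$. For $i\notin\cI$ we have $|t_i|\le\tau(1+u_i^2)^{1/2}$, and so $|k(u_i+t_i)-k(u_i)|\le CC_k\tau\omega(u_i)$.

Taking $k=\omega$ extends $(a)$ from the net to all of $\cA$. The same two estimates then give $(b)$ for $\bv'=\bv$. Changing $\bv$ to $\bv'$ costs at most $CC_k\tau^2m$, by $(a)$ and Cauchy--Schwarz.
\end{proof}

Part $(a)$ and Assumption \ref{ass:loss}.$(a)$ imply that, on $\cA$,
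\begin{equation}\label{eq:crude}
|G|\,,\;\;|\<\bt,\nabla G\>|\,,\;\;\|\nabla F\|\,,\;\;\|\nabla G\|\,,\;\;\|\nabla^2F\|_\op\;\le\;Cm\,.
\end{equation}
They also imply that $\nabla G$ is $Cm$-Lipschitz along segments in $\cA$. The same bounds hold if the sums defining $F$ and $G$ are restricted to a subset of the samples.

\section{Proof of Theorem \ref{thm:location}: Location of the threshold}

\subsection{Proof of Theorem \ref{thm:location}.$(a)$: Uniqueness}

The first lemma follows the argument of \cite{MBM18}, with a net of constant mesh.

\begin{lemma}\label{lem:center}
For each $L_0\ge B+1$ there is $C=C(L_0)$ such that, for $n\ge Cd$, the following holds with probability at least $1-e^{-n/C}$. The function $F$ has exactly one critical point in $\Ball(\bzero,L_0)$, and this point is a non-degenerate local minimum.
\end{lemma}
\begin{proof}
Assumption \ref{ass:pop} gives $\nabla R(\bt_*)=\bzero$ and $\nabla^2R(\bt_*)\succeq T(1)\,{\rm I}$. Since $\ell''$ is Lipschitz, $\nabla^2R$ is $C$-Lipschitz. So $\nabla^2R\succeq T(1)\,{\rm I}/2$ on $\Ball(\bt_*,\delta_0)$ for a constant $\delta_0\in(0,1)$.

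Fix a small $\zeta>0$, and take a $\zeta^2$-net of $\Ball(\bzero,L_0)$. It has $e^{O(d)}$ points. For $n\ge C(\zeta,L_0)d$, Bernstein's inequality and a union bound show that $\nabla\hR_n$ and $\nabla^2\hR_n$ are within $\zeta$ of their means at all net points, with probability $1-e^{-c(\zeta)n}$. By \eqref{eq:subset}, with a probability of the same form, $\|\sum_i\bx_i\bx_i^\sT\|_\op\le Cn$, and any $C\zeta^2n$ of these terms sum to a matrix of norm at most $C\zeta n$.

If $\|\bt-\bt'\|\le\zeta^2$, then at most $C\zeta^2n$ indices have $|\<\bt-\bt',\bx_i\>|>\zeta$. So the gradient and the Hessian of $\hR_n$ change by at most $C\zeta$ between $\bt$ and $\bt'$. Both are therefore within $C\zeta$ of their means on the whole ball. For small $\zeta$, it follows that $\hR_n$ is strongly convex on $\Ball(\bt_*,\delta_0)$, and that $\<\nabla\hR_n(\bt),\bt-\bt_*\>>0$ for $\bt\in\Ball(\bzero,L_0)$ with $\|\bt-\bt_*\|\ge\delta_0$. This proves the claim.
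\end{proof}

\begin{lemma}\label{lem:radial}
For each $\delta>0$ there are $L_0$ and $c>0$ such that the following holds. If $d,L_1\ge L_0$ and $n\ge(1+\delta)\bn(d,L_1)$, then with probability at least $1-e^{-cn/L_1}$ we have $G(\bt)>0$ whenever $L_0\le\|\bt\|\le L_1$.
\end{lemma}
\begin{proof}
Let $L=2^{-j}L_1\ge L_0$ and $m=n/(\sqrt{2\pi}L)$, so that $Im\ge(1+\delta)d\log L$. Take a $\tau^3$-net of $\{L/2\le\|\bt\|\le L\}$. On this set $m_\bt\ge m$. By \eqref{eq:ch1} with $f=-\lambda\xi$, the probability that $G\le ym$ at some net point is at most
\[
\exp\big\{-m\big(I\delta/(1+\delta)-\lambda y-o(1)\big)\big\}\,.
\]
Choose $y>0$ so small that this is at most $e^{-cm}$. Lemma \ref{lem:net}.$(b)$, with $k=\xi$ and $\zeta$ small, then gives $G>0$ on the whole set. The failure probabilities sum over $j$, since $m$ doubles at each step.
\end{proof}

To prove Theorem \ref{thm:location}.$(a)$, note that $n\ge(1+\delta/2)\bn(d,r+B)$ for large $r$. Stationary points satisfy $G\le0$, so by Lemma \ref{lem:radial} they all lie in $\Ball(\bzero,L_0)$. This ball is in the interior of $\Theta$, and Lemma \ref{lem:center} applies. For large $r$ the total failure probability is below $e^{-d}$.

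\subsection{Proof of Theorem \ref{thm:location}.$(b)$: Many local minima}

For $\bt\neq\bzero$, define the cylinder
\[
{\sf C}(\bt)=\big\{(1+s)\bt+t\bv:\;|s|\le1/2,\;0\le t\le1,\;\bv\perp\bt,\;\|\bv\|=1\big\}\,.
\]
The next lemma shows that a tilted intensity $e^f$ occurs somewhere as soon as the entropy $d\log L$ exceeds its cost.

\begin{lemma}\label{lem:plant}
Fix $a,\eta\in(0,1)$ and $f\in\cF$ with $J\equiv\int(fe^f-e^f+1)>0$. Suppose that $m=n/(\sqrt{2\pi}L)$ satisfies $a\,d\log L\le m\le(1-\eta)J^{-1}d\log L$. For large $d,L$, with probability at least $1-e^{-cm}$, there are at least $L^{(1-\eta)d}e^{-Jm}$ points $\bt\in\partial\Ball(\bo,L)$ with disjoint cylinders such that, throughout ${\sf C}(\bt)$,
\begin{equation}\label{eq:plant}
\big|F((1+s)\bt+t\bv)-F(\bt)-m\Psi_{e^f}(s,t)\big|\le\eta m\,.
\end{equation}
\end{lemma}
\begin{proof}
Write $y=\int fe^f$ and $\Lambda=\Lambda(f)$, so that $J=y-\Lambda$. Let $\gamma>0$ be small, depending on $f$ and $\eta$.

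\step{1}{Choose the candidates.} Consider the unit vectors within distance $\tau$ of $\bbeta/\|\bbeta\|$, or of an arbitrary unit vector if $\bbeta=\bzero$. By a volume argument, we can choose at least $(\tau^2L/2)^{d-1}=L^{(1-o(1))d}$ of them at pairwise distances at least $1/(\tau L)$. The candidates are the points of $\partial\Ball(\bo,L)$ in these directions. They have $m_\bt=(1+o(1))m$. Each cylinder lies within angle $3/L$ of its axis, so the cylinders are disjoint. Distinct candidates satisfy $\dist(\bt',\R\bt)\ge c/\tau$.

Split the candidates into groups of size $\lceil e^{(J+\gamma)m}\rceil$, discarding any remainder. If $\gamma\le\eta J/2$, there are at least $2L^{(1-\eta)d}e^{-Jm}$ groups. By Markov's inequality, it suffices to show that a given group $\cG$ contains a point satisfying \eqref{eq:plant} with probability $1-e^{-cm}$.

\step{2}{Second moment.} Let $\Sigma_\bt=\sum_if(\<\bt,\bx_i\>)$ and $Y_\bt=e^{\Sigma_\bt}\one\{|\Sigma_\bt-ym|\le\gamma m\}$. By Lemma \ref{lem:chernoff}.$(b)$, $\E e^{\Sigma_\bt}=e^{(\Lambda+o(1))m}$. Under the law tilted by $e^{\Sigma_\bt}$ the samples are still independent, and $\Sigma_\bt$ has mean $(y+o(1))m$ and variance $O(m)$. Hence
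\[
\E Y_\bt=e^{(\Lambda+o(1))m}\,,\qquad \E Y_\bt^2\le e^{(y+\gamma+\Lambda+o(1))m}\le|\cG|\,e^{(2\Lambda+o(1))m}\,.
\]
For distinct candidates, use $e^{f(u)+f(u')}-1=(e^{f(u)}-1)+(e^{f(u')}-1)+O(\omega(u)\omega(u'))$ and Lemma \ref{lem:chernoff}.$(a)$. This gives $\E Y_\bt Y_{\bt'}\le\E e^{\Sigma_\bt+\Sigma_{\bt'}}\le e^{(2\Lambda+o(1))m}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:weak}
\P\Big(\max_{\bt\in\cG}\Sigma_\bt\ge(y-\gamma)m\Big)\ge\frac{(\E\sum_{\cG}Y_\bt)^2}{\E(\sum_{\cG}Y_\bt)^2}\ge e^{-o(m)}\,.
\end{equation}

\step{3}{Concentration.} Let $Z=\max_\cG(\Sigma_\bt-\E\Sigma_\bt)$. We have $\E\Sigma_\bt=m\int f+o(m)$ uniformly, $n\E f^2\le Cm$, and $\E Z\le\log\sum_\cG\E e^{\Sigma_\bt}+Cm\le Cm$. By \eqref{eq:talagrand}, $\P(|Z-\E Z|\ge\gamma m)\le2e^{-c\gamma^2m}$. This is smaller than the lower bound in \eqref{eq:weak}, so $\E Z+m\int f\ge(y-2\gamma-o(1))m$. Consequently, $\max_\cG\Sigma_\bt\ge(y-4\gamma)m$ with probability at least $1-2e^{-c\gamma^2m}$.

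\step{4}{Identify the local landscape.} The function $h(u,w)=\ell((1+s)u+tw)-\ell(u)$ is bounded, and is $O(\omega(u))$ if $|w|\le|u|/4$. Hence it satisfies \eqref{eq:h}. For a candidate $\bt$ and a unit vector $\bv\perp\bt$ we have $|\<\bbeta,\bv\>|\le B\tau$, so $\nu(h)=\Psi_{e^f}(s,t)+o(1)$.

Discretize $\bv$ and $t$ with mesh $\tau$, and $s$ with mesh $\tau/L$. This takes $e^{o(m)}$ points. By \eqref{eq:ch2}, the probability that some $\bt\in\cG$ has $\Sigma_\bt\ge(y-4\gamma)m$ and violates \eqref{eq:plant}, with $\eta/2$ in place of $\eta$, at a grid point is at most
\[
\exp\big\{m\big(J+\gamma+\Lambda-y+4\gamma-c\eta^2+o(1)\big)\big\}=\exp\big\{m\big(5\gamma-c\eta^2+o(1)\big)\big\}\,.
\]
Take $\gamma\le c\eta^2/10$. The gradient bound in \eqref{eq:crude} and the continuity of $\Psi_{e^f}$ extend the estimate from the grid to the cylinder.
\end{proof}

We now prove Theorem \ref{thm:location}.$(b)$, in two ranges of $n$. In both, the failure probability $e^{-cm}$ is below $e^{-d}$ when $L$ is large.

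\medskip\noindent{\bf Small sample sizes.} Let $\pi$ be as in Assumption \ref{ass:loss}.$(c)$, and let $f=\log(1+A\pi)\in\cF$. For a large constant $A$, the function $\Psi_{e^f}=\Psi_1+A\Psi_\pi$ is positive on $\{\max(2|s|,t)=1\}$. Let $\eta\le1/4$ be smaller than its minimum on that set. Let $J$ be the cost of $f$, and define $L$ by $n=\sqrt{2\pi}\,dL\log L/(2J)$.

If $C_\delta d\le n\le\delta_1\bn$ with $\delta_1=I/(8J)$, then $L$ is large and $L\le r/3$. Lemma \ref{lem:plant} yields at least $L^{d/4}\ge e^d$ disjoint cylinders inside $\Theta$. On the boundary of each, $F$ is larger than at the center. So each contains a local minimizer.

\medskip\noindent{\bf Large sample sizes.} Suppose $\min(\delta,\delta_1)\bn\le n\le(1-\delta)\bn$. Take $L=r$ and $f=-\lambda'\xi$ with $\lambda'>\lambda$. By Lemma \ref{lem:score}.$(a)$, the cost $J$ tends to $I$ as $\lambda'\downarrow\lambda$. Fix $\lambda'$ with $J\le(1+\delta/4)I$. The function $\Psi=\Psi_{e^f}$ has a continuous derivative in $s$, and
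\[
\partial_s\Psi(0,0)=\int\xi e^{-\lambda'\xi}<0\,,\qquad \Psi(0,t)=\frac{t^2}2\int\ell''e^{-\lambda'\xi}+o(t^2)\,.
\]
By Lemma \ref{lem:score}.$(b)$, there is $a_1\in(0,1/2)$ such that $\Psi>0$ on $[-a_1,0]\times[0,a_1]$ except at the origin. By continuity, there are $a_2\in(0,a_1)$ and $\eta\in(0,\delta/4)$ such that $\Psi(s,t)>\eta$ whenever $\max(|s|,t)=a_1$ and $s\le a_2$.

Let $\bt\in\partial\Theta$ satisfy \eqref{eq:plant}. A point of ${\sf C}(\bt)\cap\Theta$ has $(1+s)(r-B)\le r+B$, and so $s\le a_2$ for large $r$. Therefore the minimum of $F$ over the points of ${\sf C}(\bt)\cap\Theta$ with $\max(|s|,t)\le a_1$ is attained where $\max(|s|,t)<a_1$. Such a point is a local minimizer on $\Theta$. Since $Jm\le(1+\delta/4)(n/\bn)\,d\log r$, Lemma \ref{lem:plant} gives $N_n\ge r^{(1-n/\bn-\delta/2)d}\ge e^d$. This completes the proof of Theorem \ref{thm:location}.

\section{Proof of Theorem \ref{thm:sharp}: Sharpness of the threshold}

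In this appendix
\[
L=r\,,\qquad p=\frac1{\sqrt{2\pi}\,r}\,,\qquad m=p\,\bn=\frac{d\log r}{I}\,.
\]
We use three parameters, chosen in this order: $K$ is large, $\eta$ is small depending on $K$, and $\gamma\le\eta$ is small depending on $K$ and $\eta$. Finally, $d$ and $r$ are large. The constants $C,c,c_0,c_1,t_0,t_1$ do \emph{not} depend on $K,\eta,\gamma$, while $C_*,c_*$ may.

All samples $S$ in Sections \ref{sec:window} to \ref{sec:drift} have size $n$ with $|n/\bn-1|\le2\gamma$, so that $np=(1+O(\gamma))m$. We write $F_S,G_S$ when the sample matters. Ties between minimizers are broken lexicographically, so that all choices are symmetric functions of the sample.

\subsection{Landscape in the critical window}\label{sec:window}

A \emph{boundary critical point} is a point $\bt\in\partial\Theta$ with $\nabla F(\bt)=\mu(\bt-\bo)$ for some $\mu\in\R$. At such a point $G(\bt)=\mu\<\bt,\bt-\bo\>$. Hence $\mu$ has the sign of $G(\bt)$, and $|\mu|\le Cm/r^2$ under \eqref{eq:crude}. The statistic that governs the transition is
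\begin{equation}
D(S)\equiv\min\Big\{\gamma m,\;\min\big\{G_S(\bt):\;\bt\mbox{ is a boundary critical point of }F_S\big\}\Big\}\,.
\end{equation}

Let $\cA_\gamma=\{\bt:|\,\|\bt\|/r-1|\le4\gamma\}$. A point $\bt\in\cA_\gamma$ is \emph{low} if $G(\bt)\le2\gamma m$. A unit vector $\bv$ is \emph{nearly tangent} at $\bt$ if $|\<\bv,\bt\>|\le B+1$. If $\bt$ and $\bt+\bdel$ both lie on $\partial\Theta$, then
\begin{equation}\label{eq:chord}
\<\bt-\bo,\bdel\>=-\|\bdel\|^2/2\,,\qquad|\<\bt,\bdel\>|\le\|\bdel\|^2/2+B\|\bdel\|\,.
\end{equation}
So the directions of chords of length at most $1$ are nearly tangent. Unit tangent vectors of $\partial\Theta$ are nearly tangent as well.

We need two test functions. For some $y_0>0$, we have $\sup_u\xi(u;\eps)>y_0$ with positive probability. Choose non-negative Lipschitz functions $\chi_1,\chi_2$ with compact supports in $(0,y_0)$, the support of $\chi_1$ lying strictly to the left of that of $\chi_2$. Since $\xi$ is continuous and $\xi(0)=0$, we can normalize $k_j=\chi_j(\xi)\in\cF$ so that $\int k_j=1$. Then
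\begin{equation}\label{eq:pi}
\pi_1\equiv\int k_1e^{-\lambda\xi}\;>\;\pi_2\equiv\int k_2e^{-\lambda\xi}\,.
\end{equation}
Fix $t_1>0$ such that $k_1(u)>0$ implies $\xi(u)\ge5t_1$. Let
\[
\cF_0=\{\omega,\;\ell'',\;\xi,\;\xi(-\,\cdot\,),\;\xi',\;u\xi',\;k_1,\;k_2\}\subset\cF\,.
\]

\begin{definition}
A sample is \emph{good} if it has the following four properties.
\begin{enumerate}
\item[(G1)] The bounds of Lemma \ref{lem:net}.$(a)$ hold, with $a=1/I$ and $\zeta=\eta$.
\item[(G2)] $G>0$ on $\partial\Ball(\bzero,(1-4\gamma)r)$, and $F$ has exactly one critical point in this ball.
\item[(G3)] $G\ge-\eta m$ on $\cA_\gamma$.
\item[(G4)] For every low $\bt$ and every $\bv$ nearly tangent at $\bt$, there is $\kappa\in\cK$ such that, for all $k\in\cF_0$, $j\in\{0,1,2\}$ and $t\in[0,K]$,
\[
\Big|\frac1m\sum_ik(\<\bt+t\bv,\bx_i\>)\<\bv,\bx_i\>^j-\int e^{-\lambda\xi(u)}\,\E_\kappa\big[k(u+tW)W^j\big]\Big|\le\eta\,.
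\]
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:good}
A sample is good with probability at least $1-e^{-c_*m}$.
\end{lemma}
\begin{proof}
Property (G1) is Lemma \ref{lem:net}. Property (G2) follows from Lemmas \ref{lem:center} and \ref{lem:radial}, since $n\ge(1+2\gamma)\bn(d,(1-4\gamma)r)$.

Take a $\tau^3$-net of $\cA_\gamma$. It has at most $e^{(I+o(1))m}$ points, and $m_\bt=(1+O(\gamma))m$ on it. By \eqref{eq:ch1} with $f=-\lambda\xi$, the probability that $G\le-\eta m/2$ at some net point is at most $e^{(C\gamma-\lambda\eta/2+o(1))m}$.

For each net point $\bt$, take $\tau^3$-nets of the unit sphere of $\bt^\perp$ and of $[0,K]$. The functions $h=k(u+tw)w^j$ satisfy \eqref{eq:h} with $A=A(K)$, because $\omega(u+z)\le2\omega(u)(1+z^2)$. Consider the event that some net point has $G\le3\gamma m$ and violates the bound in (G4), with $\eta/2$ in place of $\eta$ and with $\kappa$ from Lemma \ref{lem:chernoff}, at a net pair $(\bv,t)$. By \eqref{eq:ch2}, its probability is at most $e^{(C\gamma-c(K)\eta^2+o(1))m}$. Both probabilities are exponentially small in $m$ when $\gamma$ is small.

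Now apply Lemma \ref{lem:net}.$(b)$ with $\zeta$ much smaller than $\gamma$. This gives (G3). It also shows that the net point $\bt'$ closest to a low point $\bt$ has $G(\bt')\le3\gamma m$. A vector $\bv$ nearly tangent at $\bt$ is within $C/r$ of the unit sphere of $(\bt')^\perp$. So there are net elements $\bv',t'$ with $\|\bv-\bv'\|\le\tau^2$, $|t-t'|\le\tau^3$ and $\|\bt+t\bv-\bt'-t'\bv'\|\le\tau^2$, where $\bv'$ does not depend on $t$. The integral in (G4) is Lipschitz in $t$, and (G4) follows from Lemma \ref{lem:net}.$(b)$.
\end{proof}

We have $|D|\le Cn$, $p\ge1/n$ and $n=e^{o(m)}$. Therefore samples that are not good contribute $o(p)$ to all the expectations below.

\begin{lemma}\label{lem:structure}
There are constants $c_0,t_0\in(0,1)$ such that the following hold for every good sample.
\begin{enumerate}
\item[$(a)$] {\bf Local bounds.} If $\bt$ is low and $\bv$ is nearly tangent at $\bt$, then
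\[
\<\bv,\nabla^2F(\bt+t\bv)\bv\>\ge c_0m\quad(0\le t\le t_0)\,,\qquad|\<\nabla G(\bt),\bv\>|\le\eta m\,,\qquad\<\nabla G(\bt),\bt\><0\,.
\]
\item[$(b)$] {\bf Separation.} Distinct low boundary critical points $\bt,\bt'$ satisfy $\dist(\bt',\R\bt)>K/2$.
\item[$(c)$] {\bf The sign of $D$.} Every boundary critical point with $G<0$ is a strict local minimizer on $\Theta$. If $D>0$, there is exactly one stationary point in $\Theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
{\bf Part $(a)$.} Apply (G4) with $(k,j)=(\ell'',2)$, $(\xi',1)$ and $(u\xi',0)$. By Lemma \ref{lem:score} and \eqref{eq:kappa}, the three integrals at $t=0$ equal $\int\ell''e^{-\lambda\xi}>0$, $0$ and $-I/\lambda$. The first is $C$-Lipschitz in $t$, because $\int|\ell''(u+z)-\ell''(u)|\le C|z|$.

\medskip\noindent{\bf Part $(b)$.} Suppose that $\dist(\bt',\R\bt)\le K/2$. Then $\bt'=\alpha(\bt+t\bv)$ with $\bv\perp\bt$ a unit vector, $0\le t\le K$, and $|\alpha|=1+O(C_*/r)$. Let $\pm$ be the sign of $\alpha$. By \eqref{eq:crude}, (G4) and \eqref{eq:kappa},
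\[
\frac{G(\bt')}m=\frac{G(\pm(\bt+t\bv))}m+o(1)\ge\E\min\{Q_\pm(tW),Q_\pm(-tW)\}-\eta-o(1)\,.
\]
By Lemma \ref{lem:score}.$(c)$ and continuity in $t$, the expectation is bounded below by a positive constant depending on $K$, unless $\alpha>0$ and $t\le t_0/2$. Since $\bt'$ is low, we must be in this last case.

Put $\bdel=\bt'-\bt$. Then $\|\bdel\|\le C_*$, and by \eqref{eq:chord} the component of $\bdel$ along $\bt$ has norm at most $C_*/r$. Hence $\|\bdel\|\le t_0$. Part $(a)$ and \eqref{eq:chord} now give
\[
c_0m\|\bdel\|^2\le\<\nabla F(\bt')-\nabla F(\bt),\bdel\>=\tfrac12(\mu+\mu')\|\bdel\|^2\le Cm\|\bdel\|^2/r^2\,,
\]
which forces $\bdel=\bzero$.

\medskip\noindent{\bf Part $(c)$.} If $G(\bt)<0$ at a boundary critical point, then $\mu<0$, and $\nabla^2F(\bt)-\mu{\rm I}$ is positive definite on the tangent space by part $(a)$. These are the second-order sufficient conditions for a strict local minimum.

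Suppose that $D>0$. Then no point of $\partial\Theta$ is stationary. By (G2), a second stationary point would be a zero of $\nabla F$ in the interior of $\Theta$, with norm larger than $(1-4\gamma)r$. The set of pairs $(s,\bvt)\in[0,1]\times\partial\Theta$ such that
\begin{equation}\label{eq:continuation}
\|s\bvt\|\ge(1-4\gamma)r\,,\qquad G(s\bvt)\le0\,,\qquad\nabla F(s\bvt)=\mu(\bvt-\bo)\;\mbox{ for some }\mu
\end{equation}
would then be non-empty. This set is compact. Take a pair in it with maximal $s$. We have $s<1$ because $D>0$, and the first inequality in \eqref{eq:continuation} is strict by (G2).

The point $\bt=s\bvt$ is low, and $|\mu|\le Cm/r^2$. Let $P$ be the projection on $(\bvt-\bo)^\perp$. Unit vectors in its range are nearly tangent at $\bt$, so $H=sP\nabla^2F(\bt)P-\mu P$ is positive definite on that range. By the implicit function theorem, the last equation in \eqref{eq:continuation} has a $C^1$ solution $(\bvt(s),\mu(s))$ for nearby values of $s$. Differentiate this equation and apply $P$. Since $\nabla G=\nabla F+\nabla^2F\,\bt$ and $P\nabla F=\bzero$, we get $H\dot\bvt=-P\nabla G/s$. Therefore
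\[
\frac{\de}{\de s}G(s\bvt(s))=\frac1s\<\nabla G,\bt\>-\<P\nabla G,H^{-1}P\nabla G\><0\,.
\]
So \eqref{eq:continuation} has solutions with larger $s$, a contradiction.
\end{proof}

\subsection{Adding or deleting one sample}

Let $S$ be good, and let $\bt$ be a low boundary critical point of $F=F_S$. Fix a sign $\pm$, and an observation $\tilde\bz=(\tilde\bx,\tilde\eps)$ with $\|\tilde\bx\|^2\le\eta m$. The \emph{continuation} of $\bt$ is the minimizer $\bt+\bdel$ of $F\pm\ell(\<\,\cdot\,,\tilde\bx\>)$ over $\partial\Theta\cap\Ball(\bt,t_0)$. Its \emph{error} $e$ is defined by
\begin{equation}\label{eq:error}
G(\bt+\bdel)\pm\xi(\<\bt+\bdel,\tilde\bx\>)=G(\bt)\pm\xi(\<\bt,\tilde\bx\>)+e\,.
\end{equation}
For a single observation, the obvious bound on $e$ grows with $m$. The next lemma shows that the errors are small on average. It is deterministic, so it also applies to the observations that make up $S$.

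\begin{lemma}\label{lem:loo}
Let $(\tilde\bz_i)$ be a finite family of observations satisfying {\rm(G1)}, and put $\tilde\omega_i=\omega(\<\bt,\tilde\bx_i\>)$. Let $\bdel_i,e_i$ correspond to the perturbation by $\tilde\bz_i$ alone. Then $\bt+\bdel_i$ is a boundary critical point of the perturbed function, and
\begin{equation}\label{eq:loo}
\|\bdel_i\|\le C\tilde\omega_i\sqrt{\eta/m}\,,\qquad\sum_i\frac{e_i^2}{\tilde\omega_i}\le C\eta^2m\,.
\end{equation}
\end{lemma}
\begin{proof}
\step{1}{Size of the displacement.} On $\partial\Theta\cap\Ball(\bt,t_0)$, Lemma \ref{lem:structure}.$(a)$ and \eqref{eq:chord} give
\[
F(\bt+\bdel)-F(\bt)\ge\tfrac12(c_0m-\mu)\|\bdel\|^2\,.
\]
The perturbation changes by at most $C\tilde\omega_i\sqrt{\eta m}\,\|\bdel\|+C\eta m\|\bdel\|^2$ between $\bt$ and $\bt+\bdel$. This proves the first bound in \eqref{eq:loo}. In particular $\|\bdel_i\|<t_0$, so $\bt+\bdel_i$ is a boundary critical point. Its multiplier satisfies $|\mu_i|\le Cm/r^2$. Also, $|\<\bdel_i,\bx\>|\le C\eta\,\tilde\omega_i$ for every feature vector $\bx$ in $S$ or in the family.

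\step{2}{A joint bound on the displacements.} Let $\Delta$ be the matrix with columns $\bdel_i/\sqrt{\tilde\omega_i}$. We claim that
\begin{equation}\label{eq:Delta}
\|\Delta\|_\op\le C/\sqrt m\,.
\end{equation}
Let $P$ be the projection on $(\bt-\bo)^\perp$. By \eqref{eq:chord}, $\|({\rm I}-P)\bdel_i\|=\|\bdel_i\|^2/(2r)\le C\tilde\omega_i/m$. Since $\sum_i\tilde\omega_i\le Cm$, the Frobenius norm of $({\rm I}-P)\Delta$ is at most $C/\sqrt m$.

Write $\omega_j=\omega(\<\bt,\bx_j\>)$ for the observations in $S$. Expanding the critical point equation around $\bt$ and applying $P$ gives
\begin{equation}\label{eq:linear}
P\nabla^2F(\bt)\bdel_i=\mu_iP\bdel_i\mp\ell'(\<\bt+\bdel_i,\tilde\bx_i\>)P\tilde\bx_i-\sum_jE_{ji}P\bx_j\,,\qquad|E_{ji}|\le C\omega_j\<\bx_j,\bdel_i\>^2\,.
\end{equation}
The matrix $\widetilde E$ with entries $E_{ji}/\sqrt{\omega_j\tilde\omega_i}$ satisfies $|\widetilde E_{ji}|\le CU_{ji}V_{ji}$, where
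\[
U_{ji}=|\<\bx_j,\bdel_i\>|/\sqrt{\tilde\omega_i}\,,\qquad V_{ji}=\sqrt{\omega_j}\,|\<\bx_j,\bdel_i\>|\,.
\]
Each row of $U$ has norm $\|\Delta^\sT\bx_j\|\le\sqrt{\eta m}\,\|\Delta\|_\op$. By (G1), each column of $V$ has norm at most $C\sqrt m\,\|\bdel_i\|\le C\sqrt\eta$. For unit vectors $(a_j)$ and $(b_i)$, Cauchy--Schwarz gives
\[
\sum_{i,j}|a_jb_i|U_{ji}V_{ji}\le\Big(\sum_{i,j}a_j^2U_{ji}^2\Big)^{1/2}\Big(\sum_{i,j}b_i^2V_{ji}^2\Big)^{1/2}\,.
\]
Hence $\|\widetilde E\|_\op\le C\eta\sqrt m\,\|\Delta\|_\op$.

By (G1), the matrices with columns $\sqrt{\omega_j}\,\bx_j$ and $\sqrt{\tilde\omega_i}\,\tilde\bx_i$ have norm at most $C\sqrt m$. The factor $\ell'$ in \eqref{eq:linear} is $O(\tilde\omega_i)$. Divide \eqref{eq:linear} by $\sqrt{\tilde\omega_i}$ and read it as a matrix identity. Using Lemma \ref{lem:structure}.$(a)$, \eqref{eq:crude} and the bound on $({\rm I}-P)\Delta$, we obtain
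\[
c_0m\|P\Delta\|_\op\le C\sqrt m+Cm\,(r^{-2}+\eta)\,\|\Delta\|_\op\,.
\]
For small $\eta$ and large $r$, this proves \eqref{eq:Delta}.

\step{3}{Conclusion.} By Taylor's formula, \eqref{eq:crude} and Step 1,
\[
e_i=\<P\nabla G(\bt),\bdel_i\>+O(m\|\bdel_i\|^2)+O(|\<\bdel_i,\tilde\bx_i\>|)=\<P\nabla G(\bt),\bdel_i\>+O(\eta\,\tilde\omega_i)\,.
\]
Lemma \ref{lem:structure}.$(a)$ gives $\|P\nabla G(\bt)\|\le\eta m$. Therefore
\[
\sum_i\frac{e_i^2}{\tilde\omega_i}\le2\|\Delta\|_\op^2\,\eta^2m^2+C\eta^2\sum_i\tilde\omega_i\le C\eta^2m\,.\qedhere
\]
\end{proof}

We use the lemma in two ways, each time with a good sample $S$ and a low boundary critical point $\bt$ held fixed. We either delete a uniformly random element $\bz$ of $S$, or add an independent observation $\bz$. In both cases
\begin{equation}\label{eq:moments}
\E_\bz\,\omega(\<\bt,\bx\>)\le Cp\,,\qquad\E_\bz\,e^2\le C\eta^2p\,,\qquad\E_\bz|e|\le C\eta p\,.
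\end{equation}
For deletion, apply the lemma to the family $S$, and use (G1) and Cauchy--Schwarz. For addition, apply it to $n$ independent copies of $\bz$, which satisfy (G1) with probability $1-e^{-c_*m}$. Here we set $e=0$ if $\|\bx\|^2>\eta m$, and we use $|e|\le Cn$ on the exceptional event.

\subsection{Concentration and drift}\label{sec:drift}

Write $S_n=\{\bz_1,\dots,\bz_n\}$ and $D_n=D(S_n)$.

\begin{lemma}\label{lem:variance}
We have $\E|D_{n+1}-D_n|\le Cp$ and ${\rm Var}(D_{n+1})\le Cm$.
\end{lemma}
\begin{proof}
Suppose that $S_n$ and $S_{n+1}$ are good. If $D_{n+1}>D_n$, then $D_n<\gamma m$ is attained at a low boundary critical point $\ba$ of $F_{S_n}$. Its continuation shows that $D_{n+1}-D_n\le|\xi(\<\ba,\bx_{n+1}\>)|+|e|$.

If $D_{n+1}<D_n$, start from the point attaining $D_{n+1}$ and delete $\bz_{n+1}$. This gives the analogous bound on $D_n-D_{n+1}$. Conditionally on the unordered set $S_{n+1}$, the observation $\bz_{n+1}$ is uniform in that set. Thus \eqref{eq:moments} applies in both cases, and $\E|D_{n+1}-D_n|^j\le Cp$ for $j=1,2$. The Efron--Stein inequality \cite[Theorem 3.1]{BLM13} gives ${\rm Var}(D_{n+1})\le(n+1)\E(D_{n+1}-D_n)^2\le Cm$.
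\end{proof}

Define the window $\cW={\mathbb N}\cap[(1-\gamma)\bn,(1+\gamma)\bn]$.

\begin{lemma}\label{lem:drift}
There is a constant $c_1>0$ such that, if $n\in\cW$ and $\E D_n\le\gamma m/2$, then $\E D_{n+1}-\E D_n\ge c_1p$.
\end{lemma}
\begin{proof}
Let $\bx=\bx_{n+1}$. Let $\cE$ be the event that $S_n$ is good and $D_n<\gamma m$, and define $\cE^+$ in the same way for $S_{n+1}$. Lemma \ref{lem:variance} and Chebyshev's inequality give
\begin{equation}\label{eq:likely}
\P(D_n>0.9\,\gamma m)=o(1)\,,\qquad\P(\cE^+)=1-o(1)\,.
\end{equation}

\step{1}{Decompose the increment.} On $\cE^+$, let $\bb$ attain $D_{n+1}$. Let $\bb^-$ be its continuation when $\bz_{n+1}$ is deleted, with error $e^-$. Put $\Gamma=G_{S_n}(\bb^-)-D_n$ on $\cE^+$, and $\Gamma=0$ otherwise. Then $\Gamma\ge0$, and by \eqref{eq:error},
\begin{equation}\label{eq:increment}
D_{n+1}-D_n=\Gamma+\xi(\<\bb,\bx\>)-e^-\qquad\mbox{on }\cE^+.
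\end{equation}
By exchangeability and (G3),
\[
\E[\xi(\<\bb,\bx\>);\cE^+]=\frac{\E[D_{n+1};\cE^+]}{n+1}\ge-C\eta p\,.
\]
If $S_{n+1}$ is good and $\cE^+$ fails, then $D_{n+1}=\gamma m\ge D_n$. Together with \eqref{eq:moments}, this shows that
\begin{equation}\label{eq:driftGamma}
\E D_{n+1}-\E D_n\ge\E\Gamma-C\eta p\,.
\end{equation}
It remains to bound $\E\Gamma$ from below.

\step{2}{An exceptional event.} On $\cE$, let $\ba_1$ attain $D_n$. Let $\cU\subseteq\cE$ be the event that $\ba_1$ is the only boundary critical point of $F_{S_n}$ with $G_{S_n}\le D_n+t_1$. On $\cE\setminus\cU$, let $\ba_2$ be a second such point. Both points are low and depend only on $S_n$. Let $e_1^+,e_2^+$ be the errors of their continuations when $\bz_{n+1}$ is added. Let $\cX$ be the union of the following events:
\begin{enumerate}
\item[(i)] $S_n$ or $S_{n+1}$ is not good;
\item[(ii)] one of $\Gamma$, $|e^-|$, $|e_1^+|$, $|e_2^+|$ is defined and exceeds $t_1$;
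\item[(iii)] $\cE\setminus\cU$ occurs, and both $\xi(\<\ba_1,\bx\>)$ and $\xi(\<\ba_2,\bx\>)$ exceed $t_1$.
\end{enumerate}
By Lemma \ref{lem:structure}.$(b)$ and Lemma \ref{lem:chernoff}.$(a)$, event (iii) has probability at most $Cp/K$. Markov's inequality and \eqref{eq:moments} control event (ii). Hence
\begin{equation}\label{eq:X}
\P(\cX)\le C\,\E\Gamma+Cp\,(\eta+1/K)\,.
\end{equation}

\step{3}{Compare $\bb$ with $\ba_1$.} Let $\cU'=\cU\cap\{D_n\le0.9\,\gamma m\}$. We claim that, outside $\cX$,
\begin{align}
k_1(\<\bb,\bx\>)\,\one_{\cE^+}&\le\big[k_1(\<\ba_1,\bx\>)+C\eta\,\omega(\<\ba_1,\bx\>)\big]\one_{\cU}\,,\label{eq:k1}\\
k_2(\<\bb,\bx\>)\,\one_{\cE^+}&\ge\big[k_2(\<\ba_1,\bx\>)-C\eta\,\omega(\<\ba_1,\bx\>)\big]\one_{\cU'}\,.\label{eq:k2}
\end{align}
First, if $\cU$ and $\cE^+$ both occur, then $\Gamma\le t_1$ forces $\bb^-=\ba_1$. In that case $|\<\bb-\ba_1,\bx\>|\le C\eta$ by \eqref{eq:loo}, and both inequalities hold.

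For \eqref{eq:k1}, it now suffices to show that $\cU$ occurs whenever the left side is positive. In that case $\xi(\<\bb,\bx\>)\ge5t_1$, so \eqref{eq:increment} gives $D_{n+1}\ge D_n+4t_1$. In particular $\cE$ occurs. If $\cU$ failed, one of $\ba_1,\ba_2$ would satisfy $\xi(\<\ba_j,\bx\>)\le t_1$. Its continuation would give $D_{n+1}\le D_n+3t_1$, a contradiction.

For \eqref{eq:k2}, it suffices to show that $\cU'$ implies $\cE^+$. On $\cU'$, the continuation of $\ba_1$ gives $D_{n+1}\le0.9\,\gamma m+\|\xi\|_\infty+t_1<\gamma m$, as required.

\step{4}{Take expectations.} By exchangeability, (G4) for $S_{n+1}$, and \eqref{eq:likely},
\[
\E[k_j(\<\bb,\bx\>);\cE^+]=p\,(\pi_j+O(\eta))\,.
\]
On the other hand, $\ba_1$, $\cU$ and $\cU'$ are independent of $\bz_{n+1}$. Lemma \ref{lem:chernoff}.$(b)$ and $\int k_j=1$ give $\E[k_j(\<\ba_1,\bx\>)|S_n]=(1+o(1))p$. The functions $k_j$ are bounded, so \eqref{eq:k1} and \eqref{eq:k2} yield
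\[
\pi_1\le\P(\cU)+C\eta+C\,\P(\cX)/p\,,\qquad\pi_2\ge\P(\cU')-C\eta-C\,\P(\cX)/p\,.
\]
By \eqref{eq:likely}, $\P(\cU)-\P(\cU')=o(1)$. Subtracting, and using \eqref{eq:X}, we get
\[
\pi_1-\pi_2\le C\big(\eta+1/K+\E\Gamma/p\big)\,.
\]
The left side is a positive constant by \eqref{eq:pi}. For large $K$ and small $\eta$ we conclude that $\E\Gamma\ge cp$. The lemma follows from \eqref{eq:driftGamma}.
\end{proof}

\subsection{Proof of the main theorem}

\step{1}{Define the threshold.} Let $n_*$ be the smallest $n\in\cW$ with $\E D_n\ge0$, or $\max\cW+1$ if there is none. For $n\notin\cW$, parts $(a)$ and $(b)$ follow from Theorem \ref{thm:location} with $\delta=\gamma$. For $n\in\cW$ we claim that
\begin{equation}\label{eq:means}
\E D_n\le-c_1p\,(n_*-1-n)\quad\mbox{if }n<n_*\,,\qquad\quad\E D_n\ge c\,p\,(n-n_*)\quad\mbox{if }n\ge n_*\,.
\end{equation}
The first bound follows from Lemma \ref{lem:drift} and $\E D_{n_*-1}<0$. For the second, note that $\E D_{n+1}\ge\E D_n+c_1p$ if $\E D_n\le\gamma m/2$, while otherwise $\E D_{n+1}\ge\gamma m/2-Cp\ge\gamma m/4$ by Lemma \ref{lem:variance}. By induction, $\E D_n\ge\min\{c_1p(n-n_*),\gamma m/4\}$. This suffices, since $p(n-n_*)\le2\gamma m$.

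\step{2}{Proof of part $(a)$.} Let $n\in\cW$ with $n>n_*$. By \eqref{eq:means}, Lemma \ref{lem:variance} and Chebyshev's inequality,
\[
\P(D_n\le0)\le\frac{Cm}{p^2(n-n_*)^2}\le\frac{C\,r\,n_*}{(n-n_*)^2}\,.
\]
Lemmas \ref{lem:good} and \ref{lem:structure}.$(c)$ give part $(a)$.

\medskip
For part $(b)$, let $n\in\cW$ with $n<n_*$, and put
\[
n'=\lfloor(n+n_*)/2\rfloor\,,\qquad\cI=\{n+1,\dots,n'\}\,,\qquad M=p\,|\cI|\le2\gamma m\,.
\]
We may assume $M\ge\sqrt m$, since otherwise \eqref{eq:prob} is negative for a suitable constant. We may discard events of probability $O(C_*m/M^2)$, and in particular events of probability $O(C_*/M)$. We may also discard events of probability $ne^{-c_*m}$, which is at most $e^{-d}$. Thus we can assume that $S_n,\dots,S_{n'}$ are all good and, by \eqref{eq:means}, that $D_{n'}\le-c_1M/2$. Let $\bb$ attain $D_{n'}$, and write $F_j,G_j$ for $F_{S_j},G_{S_j}$.

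We will find a local minimizer of $F_n$ at which the independent observations in $\cI$ are exponentially atypical. This is likely only if there are exponentially many minimizers to choose from.

\step{3}{Delete the observations in $\cI$.} Set $\bb_{n'}=\bb$. For $j=n',\dots,n+1$, as long as $S_j$ is good and $G_j(\bb_j)<0$, let $\bb_{j-1}$ be the continuation of $\bb_j$ when $\bz_j$ is deleted. The unordered set $S_j$ and the observations $\bz_{j+1},\dots,\bz_{n'}$ determine $\bb_j$, and given them $\bz_j$ is uniform in $S_j$.

By \eqref{eq:error}, (G3) and \eqref{eq:moments}, the increment $G_{j-1}(\bb_{j-1})-G_j(\bb_j)$ has conditional mean at most $C\eta p$ and conditional second moment at most $Cp$. Doob's inequality shows that, with probability $1-C/M$, all partial sums of these increments are at most $C\eta M+c_1M/4<c_1M/2$. So the procedure reaches $j=n$, with $G_j(\bb_j)<0$ throughout. By Lemma \ref{lem:structure}.$(c)$, $\bb_n$ is a local minimizer of $F_n$.

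\step{4}{The point $\bb_n$ is close to $\bb$.} Given the unordered set $S_{n'}$, the observations in $\cI$ form a uniformly random subset. By (G1), (G3) and Chebyshev's inequality for sampling without replacement, with probability $1-C_*/M$,
\begin{equation}\label{eq:block}
\sum_{i\in\cI}\omega(\<\bb,\bx_i\>)\le CM\,,\qquad\Big|\sum_{i\in\cI}\xi(\<\bb,\bx_i\>)\Big|\le C\eta M\,.
\end{equation}
In particular $G_n(\bb)<0$, so $\bb$ is low for both $S_n$ and $S_{n'}$. Apply (G4) to both samples, with $k=\omega$, exponent $2$ and $t=0$, and subtract. By \eqref{eq:kappa} the two integrals agree, so $\sum_{i\in\cI}\omega(\<\bb,\bx_i\>)\<\bv,\bx_i\>^2\le2\eta m$ for all $\bv$ nearly tangent at $\bb$. With \eqref{eq:block} and Cauchy--Schwarz, this gives
\begin{equation}\label{eq:block2}
\sum_{i\in\cI}\omega(\<\bb,\bx_i\>)\,|\<\bv,\bx_i\>|\le C\sqrt{\eta Mm}\,.
\end{equation}

Let $\bdel_j=\bb_j-\bb$, and suppose that $\|\bdel_j\|\le t_0$. The points $\bb_j$ and $\bb$ are boundary critical points of $F_j$ and $F_{n'}$ respectively. Lemma \ref{lem:structure}.$(a)$ at $\bb_j$, together with \eqref{eq:chord} and \eqref{eq:block2}, gives
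\[
c_0m\|\bdel_j\|^2\le\<\nabla F_j(\bb_j)-\nabla F_j(\bb),\bdel_j\>\le\frac{Cm}{r^2}\|\bdel_j\|^2+C\sqrt{\eta Mm}\,\|\bdel_j\|\,.
\]
Hence $\|\bdel_j\|\le C\sqrt{\eta M/m}\le t_0/2$. Each deletion moves the point by at most $C/\sqrt m\le t_0/2$, so by downward induction this bound holds for all $j$. Taylor's formula, \eqref{eq:block} and \eqref{eq:block2} now give
\begin{equation}\label{eq:atypical}
\sum_{i\in\cI}\xi(\<\bb_n,\bx_i\>)\le C\eta M+C\sqrt{\eta Mm}\,\|\bdel_n\|+Cm\|\bdel_n\|^2\le C\eta M<\frac M2\int\xi\,.
\end{equation}

\step{5}{Proof of part $(b)$.} Condition on $S_n$. For a fixed $\bt\in\partial\Theta$, the sum $\sum_{i\in\cI}\xi(\<\bt,\bx_i\>)$ has independent bounded terms, mean $(1+o(1))M\int\xi$, and variance at most $CM$. By Bernstein's inequality, it is below $\frac M2\int\xi$ with probability at most $e^{-2cM}$. A union bound over the local minimizers of $F_n$ shows that \eqref{eq:atypical} and $N_n\le e^{cM}$ occur together with probability at most $e^{-cM}\le C/M$. Therefore $N_n>e^{cM}$ with the probability stated in \eqref{eq:prob}. Since $M\ge c\,(1-n/n_*)\,d\log r$, part $(b)$ follows.

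\step{6}{Asymptotics of $n_*$.} Fix $\delta\in(0,1/4)$, and suppose that $n_*\ge(1+2\delta)\bn$. At $n=\lceil(1+\delta)\bn\rceil$, the probability in \eqref{eq:prob} tends to one as $\min(d,r)\to\infty$. Part $(b)$ then contradicts Theorem \ref{thm:location}.$(a)$. Likewise, if $n_*\le(1-2\delta)\bn$, then part $(a)$ contradicts Theorem \ref{thm:location}.$(b)$ at $n=\lfloor(1-\delta)\bn\rfloor$. Hence $n_*/\bn\to1$. This completes the proof of Theorem \ref{thm:sharp}.

\section{Proofs for the applications}\label{app:app}

In each case we put the problem in the form \eqref{eq:general} and verify Assumptions \ref{ass:features}, \ref{ass:loss} and \ref{ass:pop} with a large enough $B$.

\subsection{Proof of Theorem \ref{thm:class}: Binary linear classification}

The vector $\tilde\bx_i=(2y_i-1)\bx_i$ has density $2\sigma(\<\bt_0,\bx\>)\phi_d(\bx)$. Moreover $(y_i-\sigma(\<\bt,\bx_i\>))^2=\ell(\<\bt,\tilde\bx_i\>)$ with $\ell(u)=\sigma(-u)^2$. There are no marks, and $\bo=\bzero$. Assumptions \ref{ass:features} and \ref{ass:loss}.$(a)$ are immediate.

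Since $\xi(u)=-2u\sigma(-u)\sigma'(u)$, we have $\xi(u)<0<\xi(-u)$ for $u>0$, and
\[
\int\xi=\int_0^\infty2u\,\sigma'(u)\big(\sigma(u)-\sigma(-u)\big)\de u>0\,.
\]
This is Assumption \ref{ass:loss}.$(b)$. For $(c)$, take $\pi=\sigma\chi$, where $\chi\ge0$ is a smooth, even, non-zero function with compact support. For any $u,u'$,
\[
\sigma(u)\ell(u')+\sigma(-u)\ell(-u')=(\sigma(u')-\sigma(u))^2+\sigma(u)\sigma(-u)\,.
\]
Averaging \eqref{eq:Psi} over the symmetry $(u,W)\mapsto(-u,-W)$ therefore gives
\[
\Psi_\pi(s,t)=\frac12\int_\R\chi(u)\,\E\big[\sigma((1+s)u+tW)-\sigma(u)\big]^2\de u\,,
\]
which is positive for $(s,t)\ne(0,0)$.

Assumption \ref{ass:pop} holds with $\bt_*=\bt_0$, by the following calculation from \cite{MBM18}. With $u=\<\bt,\bx\>$ and $u_0=\<\bt_0,\bx\>$,
\[
\<\nabla R(\bt),\bt-\bt_0\>=2\,\E\big[(\sigma(u)-\sigma(u_0))\,\sigma'(u)\,(u-u_0)\big]\,.
\]
The integrand is non-negative. Restrict it to the event that the projection of $\bx$ on a plane containing $\bt$ and $\bt_0$ has norm at most $1$. For $\|\bt-\bt_0\|\le L$, this gives the lower bound $c\,\|\bt-\bt_0\|^2\min_{|t|\le B_0+L}\sigma'(t)^2$.

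\subsection{Proof of Theorem \ref{thm:robust}: Robust regression}

Use $\bt-\bt_0$ as the parameter. Then $\ell(u;\eps)=\rho(u-\eps)$, $\bo=-\bt_0$, $q\equiv1$ and $\bt_*=\bzero$. Assumption \ref{ass:features} is clear, and Assumption \ref{ass:loss}.$(a)$ holds because the noise is bounded.

We have $\xi(u;\eps)=u\psi(u-\eps)$, and $\int\xi=\int_\R t\psi(t)\,\de t>0$. If $\eps>0$ and $u$ is slightly smaller than $\eps$, then $\xi(u;\eps)<0\le u\psi(u+\eps)=\xi(-u;\eps)$. This is Assumption \ref{ass:loss}.$(b)$.

For $(c)$, take $\pi(u;\eps)=\chi(u-\eps)$, where $\chi$ is a smooth probability density supported near $0$. As its support shrinks, $\Psi_\pi(s,t)$ converges uniformly to $\E\rho(s\eps+tW)-\rho(0)$. This limit is continuous. It is positive for $(s,t)\neq(0,0)$, because $0$ is the only minimizer of $\rho$ and the noise is not identically zero. So a narrow enough $\chi$ works.

Finally, $\<\nabla R(\bt),\bt\>=\E[u\,g(u)]$ with $u=\|\bt\|W$. We have $z\,g(z)\ge0$ for all $z$, and $z\,g(z)\ge cz^2$ on some interval $[-z_0,z_0]$. For $\|\bt\|\le L$, this gives
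\[
\<\nabla R(\bt),\bt\>\ge c\,\|\bt\|^2\,\E\big[W^2;|W|\le z_0/L\big]\,,
\]
which is Assumption \ref{ass:pop}.

\end{document}
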